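\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pbm}{p_{_{BM}}}

\begin{document}

\title{A Real-Variable Proof of the Large Drift Asymptotics for the Transient Density of the Halfin-Whitt Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the transient density $p(x,t)$ of the Halfin-Whitt diffusion as the drift parameter $\beta\to+\infty$, with state $x=\beta X$ and initial state $x_0=\beta X_0$, where $X_0>0$ is fixed. Zhen and Knessl found the asymptotics in this limit by inverting a Laplace transform built from parabolic cylinder functions. We give a short proof of their two main theorems that uses no transforms, contour integrals or special functions. Conditioning on the first passage to zero gives a real integral of Laplace type. Its integrand is elementary apart from one factor, which a Gaussian estimate shows to be close to one near the interior minima of the phase. This integral yields all the space-time regions, the cusp and the logarithmic time scale. We also obtain a relative error $O(\beta^{-2})$ on compact subsets of the regions, and correct a sign in one of the local formulas.
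\end{abstract}

\section{Introduction}

The Halfin-Whitt diffusion $X_d(t)$ moves as a Brownian motion with drift $-\beta$ while it is positive, and as an Ornstein-Uhlenbeck process centered at $-\beta$ while it is negative. Halfin and Whitt \cite{hal} obtained it as the limit of the centered and scaled number of customers in the $M/M/m$ queue, when $m\to\infty$ and the traffic intensity is $1-\beta/\sqrt m$.

The Laplace transform in time of its density $p(x,t)$ was computed by van Leeuwaarden and Knessl \cite{lee}, and the relaxation rate is studied there and by Gamarnik and Goldberg \cite{gam}. Zhen and Knessl \cite{zk} then let $\beta\to+\infty$ with $x$ and $x_0>0$ of order $\beta$, a limit that describes the draining of a long queue. Their Theorem 2 covers three ranges with $x>0$. Their Theorem 3 covers seven regions with $x<0$, together with several local scales. To derive these results they locate $O(\beta^2)$ poles of the transform to exponential accuracy, estimate the residues, and compare the residue sum with a saddle point contribution in each region. Airy functions are needed where the saddle point disappears. They also recover most of the formulas formally by the ray method. We know of no other derivation.

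Here we prove both theorems directly in the time domain. The time at which the process first reaches zero has an elementary density. From then on, the most likely path to any point $x\le0$ stays negative, so the Ornstein-Uhlenbeck density should be a good substitute for the true one. Lemma \ref{lem1} makes this precise. What remains is an integral in one real variable, and the number of its critical points is governed by the sign of a quadratic polynomial.

The tools are classical. We use the Brownian bridge formula for the density of a one-dimensional diffusion (see Rogers \cite{rog}), the translation of a Wiener integral to its extremal path (as in Schilder \cite{sch}), Jacobi's factorization of a quadratic form, and the Laplace method \cite{won}. The asymptotic formulas are due to \cite{zk}, and our critical points correspond to the rays in section 5 of that paper. Related classes of optimal paths were used heuristically for a piecewise constant drift by Chen, Baule, Touchette and Just \cite{che}. Quartic integrals at cusps are familiar in weak noise theory; see Maier and Stein \cite{mai}. Our contribution is the reduction to one real integral and the estimate that justifies it.

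Section 2 states the results. Section 3 derives the integral and finds its critical points. Sections 4 and 5 treat $x\ge0$ and $x<0$.

\section{Summary of results}

Let $W$ be a standard Brownian motion and let
\begin{equation}\label{sde}
dX_d=\mu(X_d)\,dt+\sqrt2\,dW,\qquad \mu(x)=-\beta-\min\{x,0\},\qquad X_d(0)=x_0 .
\end{equation}
We write $p(x,t)=p(x,t;x_0)$ for the continuous transition density, which is the fundamental solution of $p_t=p_{xx}-(\mu p)_x$. Throughout,
$$\beta>0,\qquad \eps=\beta^{-2},\qquad x=\beta X,\qquad x_0=\beta X_0,\qquad X_0>0\ \textrm{fixed}.$$
If the drift were $-\beta$ everywhere, the density would be
$$\pbm(x,t)=\frac1{2\sqrt{\pi t}}\exp\Big[-\frac{(t+X-X_0)^2}{4\eps t}\Big].$$
To treat both signs of $X$ together we set
$$a=X_0+\max\{X,0\},\qquad y=1+\min\{X,0\},$$
and for $0<s<t$, with $\alpha=t-s$,
\begin{equation}\label{phase}
\Phi(s)=\frac{(a-\alpha)^2}{4\alpha}+\frac{(y-e^{-s})^2}{2(1-e^{-2s})},\qquad
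A(s)=\frac{a}{2\pi\alpha^{3/2}\sqrt{2(1-e^{-2s})}} .
\end{equation}
The following representation takes the place of the Laplace transform.

\begin{theorem}\label{th1}
For all $\eps>0$ and $t>0$,
\begin{align}
p(x,t)&=\eps^{-1/2}\int_0^tA\,e^{-\Phi/\eps}R\,ds,&&X\le0,\label{repneg}\\
p(x,t)-\pbm(x,t)&=\eps^{-1/2}e^{-X/\eps}\int_0^tA\,e^{-\Phi/\eps}(R-R_0)\,ds,&&X\ge0.\label{reppos}
\end{align}
Here
$$R_0=\sqrt{\frac{1-e^{-2s}}{2s}}\,\exp\Big[-\frac{s-2\tanh(s/2)}{4\eps}\Big],$$
and the function $R=R(s;y,\eps)$ satisfies, with an absolute constant $C$,
\begin{equation}\label{Rbound}
0<R\le Ce^{s/2},\qquad |R-1|\le C\eps\,e^{s/2}s^3\coth^6(s/2).
\end{equation}
\end{theorem}

Now let $\eps\to0$. We write $f\simeq g$ if $f=g\,[1+O(\eps)]$, uniformly on compact subsets of the stated range of $(X,t)$. We write $f\sim g$ if $f/g\to1$, uniformly for bounded values of the local variables $T,\Delta,\Lambda,\xi,\eta$. Theorems \ref{th2} and \ref{th3} are numbered as in \cite{zk}.

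We begin with $X\ge0$, so that $a=X+X_0$. Let
$$t_+=\sqrt{a(a+2)}+2\log\frac{\sqrt{a+2}+\sqrt a}{\sqrt2}.$$
For $t>t_+$ let $z_*$ be the smaller of the two roots in $(0,1/4)$ of
\begin{equation}\label{zstar}
t=\frac a{\sqrt{1-4z}}+2\log\frac{1+\sqrt{1-4z}}{2\sqrt z}.
\end{equation}
Define the ``reflected'' and ``returned'' terms
\begin{align*}
P_{ref}&=\frac{\eps}{4\sqrt\pi}\,\frac{t^{3/2}(a+t)}{a^3}\,e^{-X/\eps}\exp\Big[-\frac{(t-a)^2}{4\eps t}\Big],\\
P_{ret}&=\frac{(1-4z_*)^{1/4}\big[1+\sqrt{1-4z_*}\big]}{2\sqrt{2\pi}\sqrt{1-4z_*-2az_*}}\,e^{f(z_*)/\eps},\qquad
f(z)=\frac{X_0-X}2-\frac{a+1}2\sqrt{1-4z}-\frac{az}{\sqrt{1-4z}} .
\end{align*}

\begin{theorem}\label{th2}
Let $X\ge0$. For $c=X+X_0$ and for $c=X-X_0$, the real equation
\begin{equation}\label{t12}
t=\frac{c^2}t-\sqrt{\mathcal A}+2\log\frac{2(a+2)+t+c^2/t+\sqrt{\mathcal A}}{2(a+2)-t-c^2/t-\sqrt{\mathcal A}},\qquad
\mathcal A=\Big(t+\frac{c^2}t\Big)^2-4a(a+2),
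\end{equation}
has exactly one positive solution, denoted by $t_1(X)$ and $t_2(X)$ respectively. We have $t_+<t_1\le t_2$, with $t_1=t_2$ only at $X=0$, and the following hold.
\begin{enumerate}
\item[(i)] For $0<t<t_1$, $\ p-\pbm\simeq P_{ref}$.
\item[(ii)] For $t>t_1$, $\ p-\pbm\simeq P_{ret}$. More generally, $p-\pbm\simeq P_{ref}+P_{ret}$ for $t>t_+$.
\item[(iii)] For $t>t_2$, $\ p\simeq P_{ret}$.
\item[(iv)] For $X$ fixed and $t=\log(1/\eps)+T$,
$$p\sim\frac1{\sqrt{2\pi}}\,e^{-(X+1/2)/\eps}\exp\big[e^{X+X_0-T}\big].$$
\end{enumerate}
\end{theorem}

Next let $X<0$, so that $a=X_0$ and $y=1+X<1$. By a \emph{root} we mean a solution of
\begin{equation}\label{root}
t=\frac aU+\log\frac{1+U}{y-V},\qquad U=\sqrt{1-4z},\quad V=\pm\sqrt{y^2-4z},\quad z\le\frac{y^2}4,\quad V<y .
\end{equation}
To a root we attach
\begin{align}
F&=\frac{1-y^2}4+\frac a2-\frac{az}U-\Big(\frac a2+\frac14\Big)U-\frac{yV}4,\label{F}\\
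G&=\frac1{\sqrt{2\pi U|V|}}\Big[\frac{1+U}{y-V}\Big]^{1/2}\,\Big|\frac{2a}{U^3}-\frac1{2z}\Big(\frac1U+\frac yV\Big)\Big|^{-1/2}.\label{G}
\end{align}
The singularities of $G$ at $z=0$ and $V=0$ are removable, by (\ref{FG}) below. With the minus sign and $z=-\phi_s$, these are the functions $F,G$ of \cite{zk}, and (\ref{root}) is its saddle point equation. With the plus sign they are its $\widetilde f(z),\widetilde G(z)$, and the roots are its $z_j$.

For $-1<X<0$ put
$$t_*=\frac a{\sqrt{1-y^2}}+\log\frac y{1-\sqrt{1-y^2}} .$$
For $X_{cusp}\le X<0$, where $X_{cusp}=-1+2/\sqrt{a+4}$, define the curves $t_c$ (upper sign) and $t_d$ (lower sign) by
\begin{equation}\label{caustic}
t_{c,d}=\alpha_{c,d}+\log\frac{y+\sqrt{y^2-1+a^2/\alpha_{c,d}^2}}{1-a/\alpha_{c,d}},\qquad
\alpha_{c,d}^2=\frac{a\big[(a+2)(1-y^2)+a\pm y\sqrt{a((a+4)y^2-4)}\big]}{2(1-y^2)}.
\end{equation}
They meet at $X=X_{cusp}$, at the time
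$$t_{cusp}=\sqrt{a(a+3)}+\log\frac{a+2+\sqrt{a(a+3)}}{\sqrt{a+4}},$$
and they bound the wedge $\mathcal W=\{X_{cusp}<X<0,\ t_d<t<t_c\}$. The seven regions of \cite{zk}, and the roots that we shall find in each, are as follows.
\begin{center}
\begin{tabular}{lll}
Region&Range&Roots\\ \hline
I&$X\le-1$; or $-1<X<X_{cusp}$, $t<t_*$&$\phi_s$\\
II&$-1<X<X_{cusp}$, $t>t_*$&$z_1$\\
III&$X_{cusp}<X<0$, $t<\min\{t_*,t_d\}$&$\phi_s$\\
IV&$X_{cusp}<X<0$, $t_d<t<t_*$&$z_1<z_2$ and $\phi_s$\\
V&$X_{cusp}<X<0$, $\max\{t_*,t_d\}<t<t_c$&$z_1<z_2<z_3$\\
VI&$X_{cusp}<X<0$, $t>t_c$&$z_1$\\
VII&$X_{cusp}<X<0$, $t_*<t<t_d$&$z_3$
\end{tabular}
\end{center}

\begin{theorem}\label{th3}
Let $X<0$, $a=X_0$ and $y=1+X$.
\begin{enumerate}
\item[(i)] Outside the closure of $\mathcal W$, and so in Regions I, II, III, VI and VII, there is exactly one root, and
$$p\simeq Ge^{F/\eps}.$$
\item[(ii)] In $\mathcal W$ there are three roots. Let the index $1$ refer to $z_1$. Let the index $3$ refer to $\phi_s$ in Region IV, to $z_3$ in Region V, and to $z=y^2/4$ on $t=t_*$. Then
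$$p\simeq G_1e^{F_1/\eps}+G_3e^{F_3/\eps}.$$
The equation $F_1=F_3$ defines one analytic curve $t_\Gamma(X)\in(t_d,t_c)$, $X_{cusp}<X<0$. We have $F_3>F_1$ below it and $F_1>F_3$ above it. Moreover $t_\Gamma\to t_{cusp}$ as $X\downarrow X_{cusp}$, and $t_\Gamma\to t_1(0)=t_2(0)$ as $X\uparrow0$.
\item[(iii)] For $t>a$ fixed and $X=-1+e^{a-t}+\sqrt\eps\,\Delta$,
$$p\sim\frac{1}{\sqrt{2\pi\sigma^2}}\,e^{-\Delta^2/(2\sigma^2)},\qquad\sigma^2=1+(2a-1)e^{2(a-t)}.$$
\item[(iv)] For $X$ fixed and $t=\log(1/\eps)+T$,
$$p\sim\frac1{\sqrt{2\pi}}\,e^{-y^2/(2\eps)}\exp\big[y\,e^{a-T}\big].$$
\item[(v)] Fix $X\in(-1,0)$ such that $X\le X_{cusp}$ or $t_*<t_\Gamma$. (This holds wherever $t_*$ is the upper boundary of Region I or III.) For $t=t_*+\eps^{1/3}\Lambda$ and $U_*=\sqrt{1-y^2}$,
$$p\sim\sqrt{\frac{1+U_*}{4\pi U_*}}\,\exp\Big[\frac{F_c}\eps-\frac{y^2\Lambda}{4\eps^{2/3}}+\frac{y^2\Lambda^3}{12}\Big],\qquad
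F_c=\frac{1-y^2}4+\frac a2-\frac a{4U_*}-\frac{a+1}4U_* .$$
\item[(vi)] Let $m=\sqrt{(a+3)(a+4)/a}$, $X=X_{cusp}+\sqrt\eps\,\xi$ and $t=t_{cusp}+m\sqrt\eps\,\xi+\eps^{3/4}\eta$. Then
\begin{align*}
p\sim{}&\frac{\eps^{-1/4}}{2\pi}\sqrt{\frac{a+3}a}\sqrt{a+2+\sqrt{a(a+3)}}\;
\exp\Big\{\frac{\sqrt a\,\big[\sqrt a(2a+9)-2(a+3)^{3/2}\big]}{4(a+4)\eps}\Big\}\\
&\times\exp\Big[-\frac\xi{\sqrt\eps}\,\frac{(\sqrt a+2\sqrt{a+3})^2}{4\sqrt{a(a+3)(a+4)}}-\frac\eta{\eps^{1/4}}\,\frac3{4(a+3)}-\xi^2\,\frac{\sqrt a+2\sqrt{a+3}}{4\sqrt a}\Big]\\
&\times\int_{-\infty}^\infty\exp\Big[-\eta w+m^3\xi w^2-\frac{2(a+3)^{11/2}}{3a^{5/2}}\,w^4\Big]dw .
\end{align*}
\end{enumerate}
\end{theorem}

One formula differs from the arXiv version of \cite{zk}, where (2.43) has $-y^2\Lambda^3/12$ in place of the term $+y^2\Lambda^3/12$ in item (v). The plus sign is correct. The two integrations by parts in the Airy function calculation there give $\mathcal H'(Z)=+Z^2\mathcal H(Z)$, and the expansion of $F$ about $t_*$ that follows in \cite{zk} also gives the plus sign. We have also made explicit that $z_*$, and $z_1$ in Region IV, are each the smaller of two solutions. As in \cite{zk}, nothing is claimed for $X_0\le0$ or $X_0\to0$.

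The variable $s$ is the time elapsed since the first visit to zero. For $X>0$ the time needed to climb from zero to $x$ is first deducted. The term $P_{ref}$ comes from $s=O(\eps)$, where the path only touches the interface. The terms $P_{ret}$ and $Ge^{F/\eps}$ come from interior minima of $\Phi$.

\section{A real integral for the density}

\subsection{First passage to zero}

Let $\mu$ be the drift in (\ref{sde}), the constant drift $-\beta$, or the Ornstein-Uhlenbeck drift $-\beta-x$. Each has at most linear growth. By Girsanov's theorem \cite[\S3.5]{kar}, the law of the diffusion started at $x'$ has density $\exp[\frac12\int\mu\,dZ-\frac14\int\mu^2du]$ relative to that of $Z=x'+\sqrt2W$. It\^o's formula applies to a primitive of $\mu$, because $\mu$ is absolutely continuous \cite[\S3.7]{kar}. Using it to remove the stochastic integral, we get the bridge formula
\begin{equation}\label{bridge}
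p(x,s;x')=\frac1{\sqrt{4\pi s}}\exp\Big[-\frac{(x-x')^2}{4s}+\frac12\int_{x'}^x\mu\Big]\;\E\exp\Big[-\int_0^sQ(Z_u)\,du\Big],\qquad Q=\frac{\mu^2}4+\frac{\mu'}2 .
\end{equation}
Now $Z_u=x'+(x-x')u/s+B_u$, where $B$ is $\sqrt2$ times a standard Brownian bridge on $[0,s]$. Thus
$$\mathrm{Var}\,B_u=2v,\qquad v=u(s-u)/s .$$
Since $Q\ge-1/2$ and $Q$ is continuous except at zero, the right side of (\ref{bridge}) is jointly continuous for $s>0$, and is $O(s^{-1/2})$ on bounded sets.

For Brownian motion with drift $-\beta$, the passage time from $\beta a>0$ to zero has the density \cite[\S3.5]{kar}
$$h_a(\alpha)=\frac{a}{2\sqrt{\pi\eps}\,\alpha^{3/2}}\exp\Big[-\frac{(a-\alpha)^2}{4\eps\alpha}\Big].$$
Its mean is $a$, its variance is $2a\eps$, and $h_a*h_b=h_{a+b}$, where $*$ is convolution in time. Let $p^\dagger\le\pbm$ be the density of this Brownian motion started at $x_0$ and killed at zero, so that $p^\dagger=0$ for $x\le0$. The strong Markov property gives
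$$p(x,\cdot\,;x_0)=p^\dagger(x,\cdot)+h_{X_0}*p(x,\cdot\,;0),$$
and by continuity this holds at every $x$. For $x>0$, reversing the bridge in (\ref{bridge}) and using the same decomposition gives
$p(x,\cdot\,;0)=e^{-\beta x}p(0,\cdot\,;x)=e^{-\beta x}\,h_X*k$, where $k(s)=p(0,s;0)$. Hence
\begin{equation}\label{conv}
p=h_a*p(x,\cdot\,;0)\quad(X\le0),\qquad\qquad p=p^\dagger+e^{-X/\eps}\,h_a*k\quad(X\ge0).
\end{equation}
The second identity also holds for $\pbm$, with the same $p^\dagger$ and with $k$ replaced by $k_0(s)=(4\pi s)^{-1/2}e^{-s/(4\eps)}$. Subtracting,
\begin{equation}\label{diff}
p-\pbm=e^{-X/\eps}\,h_a*(k-k_0),\qquad X\ge0 .
\end{equation}
The Ornstein-Uhlenbeck density from $0$ to $\beta(y-1)=\min\{x,0\}$ is
$$q(s)=\frac{e^{-S(s)/\eps}}{\sqrt{2\pi(1-e^{-2s})}},\qquad S(s)=\frac{(y-e^{-s})^2}{2(1-e^{-2s})} .$$
We define $R=p(\beta(y-1),s;0)/q(s)$. Then $h_a(t-s)q(s)=\eps^{-1/2}Ae^{-\Phi/\eps}$, and $k_0/q=R_0$ when $y=1$. So (\ref{conv}) and (\ref{diff}) give (\ref{repneg}) and (\ref{reppos}). The next lemma completes the proof of Theorem \ref{th1}.

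\subsection{Comparison with the Ornstein-Uhlenbeck density}

\begin{lemma}\label{lem1}
The bounds (\ref{Rbound}) hold for all $s>0$, $y\le1$ and $\eps>0$.
\end{lemma}

\begin{proof}
All integrals are over $0<u<s$. We write $R$ as a Gaussian expectation and dominate the integrand by a function that depends on neither $\beta$ nor $y$.

\emph{Step 1: translation.} Since the endpoint is nonpositive, the two drifts give the same prefactor in (\ref{bridge}). The Ornstein-Uhlenbeck potential $Q=(x+\beta)^2/4-1/2$ exceeds the Halfin-Whitt one by
$$K(x)=\Big[\frac{(x+\beta)^2-\beta^2}4-\frac12\Big]\ind_{\{x>0\}}.$$
Let $Y(u)=[\sinh(s-u)+y\sinh u]/\sinh s$, so that $Y''=Y$, $Y(0)=1$ and $Y(s)=y$. By the Cameron-Martin formula, we may replace $Z+\beta$ by $\beta Y+B$ if we insert a constant multiple of $\exp[\frac\beta2\int Y''B]$. This factor cancels the cross term in $\exp[-\frac14\int(\beta Y+B)^2]$, and the constants cancel in the ratio $R$. The sine series of $B$ gives $\E\,e^{-\frac14\int B^2}=\prod_{n\ge1}(1+s^2/(\pi n)^2)^{-1/2}=\sqrt{s/\sinh s}$. Therefore
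\begin{equation}\label{Rexact}
R=\frac{\E\,e^{N-\frac14\int B^2}}{\E\,e^{-\frac14\int B^2}},\qquad N=\int K(\beta Y+B-\beta),\qquad \E\,e^{-\frac14\int B^2}\ge e^{-s/2}.
\end{equation}

\emph{Step 2: a pointwise bound.} Put
$$\rho=\frac{\cosh(u-s/2)}{\cosh(s/2)}\in(0,1),\qquad d=1-\rho,\qquad\omega=\frac{\rho^2}{1-\rho^2}=\frac{\cosh^2(u-s/2)}{\sinh u\,\sinh(s-u)} .$$
The function $\rho$ is $Y$ for $y=1$, so $Y\le\rho$. If $\beta Y+B>\beta$, then $B>\beta d$, and the Cauchy-Schwarz inequality gives
$$(\beta Y+B)^2\le(\beta\rho+B)^2\le\beta^2+\frac{B^2}{1-\rho^2}=\beta^2+(1+\omega)B^2 .$$
Since $1+\omega\le1/d$, it follows that
$$N^+\le\frac14\int(1+\omega)B^2,\qquad |N|\le\int\Big(1+\frac{B^2}d\Big)\ind_{\{B>\beta d\}} .$$
Set $D=\exp[\frac14\int\omega B^2]$. From (\ref{Rexact}) and $|e^N-1|\le|N|e^{N^+}$ we get
\begin{equation}\label{RD}
R\le e^{s/2}\,\E D,\qquad |R-1|\le e^{s/2}\int\E\Big[D\Big(1+\frac{B_u^2}d\Big)\ind_{\{B_u>\beta d\}}\Big]du .
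\end{equation}

\emph{Step 3: the weight $D$.} The Cameron-Martin space of $B$ is $H^1_0(0,s)$ with $\|g\|^2=\frac12\int g'^2$. We claim that on this space the form $\frac12\int\omega g^2$ has norm at most $1/2$ and trace at most $4$.

For smooth $g$ with compact support, $d''=-\rho$ and an integration by parts give
$$\int g'^2-\int\frac\rho d\,g^2=\int\Big(g'-\frac{d'}d\,g\Big)^2\ge0 .$$
As $\omega=\frac{\rho}{1+\rho}\cdot\frac\rho d\le\frac\rho{2d}$, the norm is at most $1/2$. The trace is $\frac12\int\omega\,\mathrm{Var}B_u=\int\omega v$. For $u\le s/2$ we have $v\le\sinh u$, $\cosh^2(u-s/2)\le e^{s-2u}$ and $2\sinh(s-u)\ge e^{s-u}(1-e^{-s})$. Thus $\omega v\le2e^{-u}/(1-e^{-s})$, and by symmetry $\int\omega v\le4$.

Expand $B=\sum\zeta_ne_n$ in an orthonormal eigenbasis of the form, with eigenvalues $\lambda_n\in[0,1/2]$ and independent standard normal $\zeta_n$. Then $D=\exp[\frac12\sum\lambda_n\zeta_n^2]$, so
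$$\E D=\prod(1-\lambda_n)^{-1/2}\le e^{\sum\lambda_n}\le e^4 .$$
This proves the first bound. Under the probability measure with density $D/\E D$, the $\zeta_n$ are independent centered normals with variances $(1-\lambda_n)^{-1}\le2$. Hence $B_u$ is centered normal with variance at most $4v$, and the expectation under the integral in (\ref{RD}) is at most $C(1+v/d)\exp[-\beta^2d^2/(16v)]$. By the concavity of $\tanh$,
$$d=\frac{2\sinh\frac u2\sinh\frac{s-u}2}{\cosh\frac s2}\ge\tanh\frac u2\,\tanh\frac{s-u}2\ge\kappa v,\qquad\kappa=\frac{\tanh^2(s/2)}s\le\frac12 .$$
Also $v\ge\frac12\min\{u,s-u\}$. So the integral in (\ref{RD}) is at most a constant times $\kappa^{-1}\int_0^\infty e^{-\beta^2\kappa^2u/32}du=32\,\eps\kappa^{-3}$. This is the second bound.
\end{proof}

\subsection{Critical points}

For $s>0$ and $y\le1$ set
\begin{equation}\label{UV}
U=\frac{\cosh s-y}{\sinh s}>0,\qquad V=\frac{y\cosh s-1}{\sinh s},\qquad z=\frac{1-U^2}4=\frac{y^2-V^2}4,\qquad \psi(s)=s+\frac aU .
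\end{equation}
Here $-U$ and $V$ are the initial and final slopes of the path $Y$. Primes will denote derivatives in $s$. Direct substitution gives
\begin{gather}
e^s=\frac{1+U}{y-V},\qquad V+yU=4z\sinh s,\qquad S=\frac{y^2-1+U+yV}4,\label{id1}\\
U'=\frac V{\sinh s},\qquad V'=\frac U{\sinh s},\qquad z'=-\frac{UV}{2\sinh s},\qquad S'=z .\label{id2}
\end{gather}
Since $\partial_t\Phi=(1-a^2/\alpha^2)/4$ and $\Phi'=z-\partial_t\Phi$, we obtain the two formulas on which the analysis rests:
\begin{gather}
\Phi'(s)=\nu\,[\psi(s)-t],\qquad\nu=\frac{U(a+U\alpha)}{4\alpha^2}>0,\label{dPhi}\\
\psi'(s)=1-\frac{aV}{U^2\sinh s}=\frac{(\cosh s-y)^2-a(y\cosh s-1)}{(\cosh s-y)^2}.\label{dpsi}
\end{gather}
Thus the critical points of $\Phi$ are the solutions of $\psi(s)=t$, and these automatically lie in $(0,t)$. The local minima are the points where $\psi-t$ changes from negative to positive.

By (\ref{id1}), the equation $\psi(s)=t$ is (\ref{root}). At a solution,
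\begin{equation}\label{atroot}
\alpha=\frac aU,\qquad\partial_t\Phi=z,\qquad\nu=\frac{U^3}{2a},\qquad\Phi''=\nu\psi' .
\end{equation}
If moreover $\psi'>0$, the quantities (\ref{F}) and (\ref{G}) are
\begin{equation}\label{FG}
F=-\Phi(s),\qquad G=\big[2\pi(1-e^{-2s})\psi'(s)\big]^{-1/2}=A\sqrt{2\pi/\Phi''}.
\end{equation}
The first identity follows from (\ref{id1}) and $\alpha=a/U$. For the second, (\ref{id1}) shows that the expression between the bars in (\ref{G}) is $2a/U^3-2\sinh s/(UV)=-2\psi'\sinh s/(UV)$, and that the bracket before it is $e^s$. The third follows from (\ref{atroot}).

\begin{lemma}\label{lem2}
Let $J=(0,t)$ if $X<0$, and let $J=[\delta,t)$ with $0<\delta<t$ if $X\ge0$. Suppose that the minimum of $\Phi$ on $J$ is attained only at interior points where $\psi'>0$. Then
$$\eps^{-1/2}\int_JAe^{-\Phi/\eps}R\,ds=[1+O(\eps)]\sum Ge^{F/\eps},$$
with the sum taken over these points. The estimate is uniform for nearby $(X,t)$, when the points are continued as solutions of $\psi=t$. For $X\ge0$ we may replace $R$ by $R-R_0$.
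\end{lemma}

\begin{proof}
The phase tends to $+\infty$ as $s\uparrow t$, and also as $s\downarrow0$ if $X<0$. The function $Ae^{-\Phi}$ is integrable on $(0,t)$, locally uniformly in $(X,t)$. Since $R\le Ce^{t/2}$ and $R_0\le1$, for $\eps\le1$ and any level $L$ we have
\begin{equation}\label{tail}
\int_{\{\Phi\ge L\}}Ae^{-\Phi/\eps}(R+R_0)\,ds=O(e^{-L/\eps}).
\end{equation}
So only small neighborhoods of the minimizers matter. There $R=1+O(\eps)$ by (\ref{Rbound}), $R_0$ is exponentially small, and $A>0$ and $\Phi$ are analytic in all variables. The Laplace method at a nondegenerate minimum, together with (\ref{FG}), gives the result.
\end{proof}

\subsection{The logarithmic time scale}

We now prove item (iv) of both theorems. Let $t=\log(1/\eps)+T$ and
$$I=e^{y^2/(2\eps)}\int_0^th_a(\alpha)\,q(t-\alpha)R(t-\alpha)\,d\alpha .$$
Fix $L>a$ such that $(\alpha-a)^2/(4\alpha)\ge|y|+1$ for $\alpha\ge L$. We have $S(s)\ge y^2/2-|y|$ for all $s$, and $R=O(\eps^{-1/2})$ for $s\le t$. Hence the range $\alpha\ge L$ contributes $O(t\,\eps^{-1}e^{-1/\eps})$ to $I$.

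For $\alpha\le L$ we have $e^{-s}=\eps e^{\alpha-T}$. Therefore, uniformly,
$$\frac{S}\eps=\frac{y^2}{2\eps}-ye^{\alpha-T}+O(\eps),\qquad R=1+O(\sqrt\eps\,t^3).$$
The probability density $h_a$ concentrates at $a$, so $I\to(2\pi)^{-1/2}\exp[ye^{a-T}]$. Both statements now follow from (\ref{conv}), because $p^\dagger\le\pbm=O(e^{-t/(5\eps)})$ is negligible.

\section{Analysis for $x\ge0$}

Here $y=1$, so that $U=V=\tanh(s/2)$, $S=U/2$ and $\psi=s+a\coth(s/2)$. The phase extends smoothly to $s=0$, with $\Phi(0)=(t-a)^2/(4t)$ and $\Phi'(0)=a^2/(4t^2)>0$. We split the integral (\ref{reppos}) at a small fixed $\delta\le1$ such that $\Phi'>0$ on $[0,\delta]$.

\subsection{The endpoint}

On $(0,\delta)$ we use the form (\ref{diff}). By (\ref{bridge}), $k/k_0=\E\,e^{N_0}$, where
$$N_0=\int_0^s\Big(\frac12-\frac{\beta B}2-\frac{B^2}4\Big)\ind_{\{B<0\}}\,du .$$
Put $\gamma=\beta s^{3/2}$. Since $\E B_u^-=\sqrt{v/\pi}$ and $\int_0^s\sqrt v\,du=\pi s^{3/2}/8$, we have $\E N_0=s/4+\sqrt\pi\gamma/16+O(s^2)$.

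The law of $M=s^{-1/2}\max|B|$ does not depend on $s$ and has a Gaussian tail. For $s\le1$ we have $N_0\le(1+\gamma M)/2$ and $|N_0|\le(s+\gamma)(1+M^2)$. The inequality $|e^n-1-n|\le n^2e^{n^+}$ then gives
$$\frac{k(s)}{k_0(s)}-1=\frac s4+\frac{\sqrt\pi}{16}\gamma+O\big((s^2+\gamma^2)e^{C\gamma^2}\big).$$
In (\ref{diff}) this is multiplied by $e^{-X/\eps}$ and by
$$h_a(t-s)k_0(s)=\frac{a\,e^{-\Phi(0)/\eps}}{4\pi(t-s)^{3/2}\sqrt{\eps s}}\exp\Big[-\frac{a^2s}{4\eps t(t-s)}\Big].$$
Set $s=\eps r$, so that $\gamma=\eps r^{3/2}$ and $\gamma^2\le\delta^2r$. We take $\delta$ so small that $C\delta^2<a^2/(8t^2)$. The last exponential then absorbs $e^{C\gamma^2}$, and the contribution of $(0,\delta)$ to $p-\pbm$ is
\begin{equation}\label{endpoint}
\frac{\eps a\,e^{-[X+\Phi(0)]/\eps}}{4\pi t^{3/2}}\bigg[\int_0^\infty\Big(\frac{\sqrt r}4+\frac{\sqrt\pi\,r}{16}\Big)e^{-a^2r/(4t^2)}dr+O(\eps)\bigg]=P_{ref}\,[1+O(\eps)],
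\end{equation}
since the integral equals $\sqrt\pi\,(t^3/a^3+t^4/a^4)$.

\subsection{The interior minimum}

The function $\psi$ is strictly convex and tends to $+\infty$ at $0$ and at $\infty$. Its derivative $\psi'=1-2az/U^2$ vanishes when $U^2=a/(a+2)$, and there $\psi=t_+$. By (\ref{dPhi}), $\Phi$ is increasing if $t\le t_+$.

If $t>t_+$, then $\Phi$ has one local maximum, followed by one local minimum $s_1$, at which $\psi'>0$ and $U^2>a/(a+2)$. Since $e^s=(1+U)^2/(4z)$, the equation $\psi=t$ is (\ref{zstar}). As $z$ decreases from $1/4$ to $0$ when $s$ increases, $z(s_1)=z_*$. Using $1-e^{-2s}=4U/(1+U)^2$ in (\ref{FG}), we find
$$e^{-X/\eps}\,Ge^{F/\eps}=P_{ret}\quad\textrm{at }s=s_1 .$$

It remains to compare exponents. For $|c|\le a$ and $t\ge t_+$ let
$$g_c(t)=\frac14\Big(t+\frac{c^2}t\Big)-\frac a2-\Phi(s_1)=\frac14\Big[t+\frac{c^2}t-(a+2)U-\frac aU\Big],\qquad U=\tanh\frac{s_1}2 .$$
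Apart from algebraic factors, $P_{ret}/P_{ref}$ is $e^{g_a/\eps}$ and $P_{ret}/\pbm$ is $e^{g_{X-X_0}/\eps}$. Because $\Phi'(s_1)=0$,
$$\frac{dg_c}{dt}=\frac14\Big[\frac{a^2}{(t-s_1)^2}-\frac{c^2}{t^2}\Big]>0 .$$
At $t=t_+$ we have $g_c\le g_a=\Phi(0)-\Phi(s_1)<0$. As $t\to\infty$ we have $g_c\to\infty$, since $a/(a+2)\le U^2<1$. So $g_c$ has exactly one zero. Call it $t_1$ for $c=a$ and $t_2$ for $c=X-X_0$. The identity $g_a-g_{X-X_0}=XX_0/t$ gives the stated order of $t_1$ and $t_2$.

The conditions $g_c=0$ and $U^2\ge a/(a+2)$ say that
$$U=\frac{t+c^2/t+\sqrt{\mathcal A}}{2(a+2)},\qquad\frac aU=\frac{t+c^2/t-\sqrt{\mathcal A}}2 .$$
Inserting these in $t=a/U+\log[(1+U)/(1-U)]$ gives (\ref{t12}). Conversely, a positive solution of (\ref{t12}) defines such a $U<1$. This $U$ must be $\tanh(s_1/2)$, so the solution is the zero of $g_c$.

If $t<t_1$, the minimum of $\Phi$ on $[\delta,t)$ exceeds $\Phi(0)$. By (\ref{tail}), this interval contributes exponentially less than (\ref{endpoint}). If $t\ge t_1$, then $s_1$ is the only minimizer on $[\delta,t)$. By Lemma \ref{lem2}, the interval contributes $P_{ret}[1+O(\eps)]$. All these estimates are uniform for nearby $(X,t)$ with $X\ge0$. Together with the signs of $g_a$ and $g_{X-X_0}$, they prove items (i)--(iii) of Theorem \ref{th2}.

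\section{Analysis for $x<0$}

\subsection{The roots}

Now $y<1$, so that $\psi(0^+)=0$ and $\psi(\infty)=\infty$. We first check that every root of (\ref{root}) comes from exactly one $s$. We use the formula for $z'$ in (\ref{id2}).

If $y\le0$, then $V<0$ and $z$ increases from $-\infty$ to $0$. If $0<y<1$, define $s_*$ by $\cosh s_*=1/y$. On $(0,s_*)$ we have $V<0$, and $z$ increases from $-\infty$ to $y^2/4$. On $(s_*,\infty)$ we have $V>0$, and $z$ decreases to $0$. In both cases $s$ runs once through the pairs $(z,V)$ allowed in (\ref{root}). At $s_*$,
\begin{equation}\label{sstar}
V=0,\qquad U=U_*=\sqrt{1-y^2},\qquad\sinh s_*=U_*/y,\qquad\psi=t_*,\qquad\psi'=1 .
\end{equation}

With $\ell=\cosh s-y$, the numerator in (\ref{dpsi}) is the quadratic
$$\ell^2-ay\ell+a(1-y^2),\qquad\textrm{whose zeros are}\quad\ell_\pm=\tfrac12\Big[ay\pm\sqrt{a((a+4)y^2-4)}\Big].$$
If $X<X_{cusp}$ it has no positive zero, so $\psi'>0$. If $X\ge X_{cusp}$ its zeros satisfy $y\ell_\pm>1-y^2$. They therefore correspond to points $s_*<s_-\le s_+$, which coincide only for $X=X_{cusp}$. Then $\psi$ increases on $(0,s_-)$, decreases on $(s_-,s_+)$ and increases on $(s_+,\infty)$.

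At $s_\mp$ the quadratic equation gives
$$\frac1{U^2}=\frac{(\ell_\mp+y)^2-1}{\ell_\mp^2}=1+\frac1a+\frac y{\ell_\mp},\qquad\textrm{so}\qquad\frac{a^2}{U^2}=a(a+1)+\frac{ay\,\ell_\pm}{1-y^2}=\alpha_{c,d}^2 .$$
Since $V>0$ and $e^s=(y+V)/(1-U)$ at these points, comparison with (\ref{caustic}) shows that
$$\psi(s_-)=t_c,\qquad\psi(s_+)=t_d .$$

Outside the closure of $\mathcal W$, the equation $\psi=t$ therefore has one solution. It has $\psi'>0$ and it minimizes $\Phi$. In $\mathcal W$ there are three solutions $s_3<s_-<s_2<s_+<s_1$. The outer two are local minima with $\psi'>0$, and $s_2$ is a local maximum. For $y>0$ there is a solution with $V<0$ exactly when $t<t_*$, because $\psi$ increases on $(0,s_*]$. Solutions with $V>0$ have their values of $z$ in the reverse order. This verifies the table in section 2.

Lemma \ref{lem2} now gives the expansions in items (i) and (ii) of Theorem \ref{th3}. In (ii), a local minimum that is not global adds only an exponentially smaller term.

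\subsection{The curve $t_\Gamma$}

The function $F_1-F_3=\Phi(s_3)-\Phi(s_1)$ is analytic in $\mathcal W$, and it is continuous up to $t_d$ and $t_c$. We have
$$\partial_t(F_1-F_3)=\frac{a^2}4\Big[\frac1{(t-s_1)^2}-\frac1{(t-s_3)^2}\Big]>0 .$$
At $t=t_d$ we have $\psi>t$ on $(s_3,s_1)$, so $F_1-F_3<0$ by (\ref{dPhi}). At $t=t_c$ we have $\psi<t$ there, so $F_1-F_3>0$. Hence there is exactly one zero $t_\Gamma\in(t_d,t_c)$. It is analytic in $X$ by the implicit function theorem, and it tends to $t_{cusp}$ along with $t_d$ and $t_c$.

To find its limit as $X\uparrow0$, fix $t\ne t_1(0)$ and write $\Phi^{(y)}$ for the phase. From
$$S=\frac{y^2-1}4+\frac{(1-y)^2}4\coth s+\frac y2\tanh\frac s2$$
we see that $\Phi^{(y)}\ge\Phi^{(1)}-O(1-y)$ uniformly on $(0,t)$, and that $\Phi^{(y)}\to\Phi^{(1)}$ pointwise. So the minimizers of $\Phi^{(y)}$ converge to the unique minimizer of $\Phi^{(1)}$ on $[0,t)$. By section 4, this is zero if $t<t_1(0)$ and positive if $t>t_1(0)$.

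On the other hand, $\Phi^{(y)}$ has a minimizer above $s_+$ if $t\ge t_\Gamma$, and one below $s_-$ if $t\le t_\Gamma$. As $y\uparrow1$ we have $s_-\to0$ and $\cosh s_+\to1+a$. Thus for $X$ near zero, $t<t_1(0)$ forces $t<t_\Gamma$, and $t>t_1(0)$ forces $t>t_\Gamma$. Hence $t_\Gamma\to t_1(0)$, which completes item (ii). The curve lies in Region V near the cusp, where $t_*<t_{cusp}$, and in Region IV near $X=0$, where $t_*\to\infty$.

\subsection{The local scales}

Items (iii) and (v) follow from the uniformity in Lemma \ref{lem2} and Taylor's formula.

For (iii) put $y_0=e^{a-t}$. When $y=y_0$, the phase is nonnegative and vanishes only at $s=t-a$. With $s=t-a+r$ and $y=y_0+b$, its quadratic part is
$$\frac{r^2}{4a}+\frac{(b+y_0r)^2}{2(1-y_0^2)} .$$
The minimum over $r$ is $b^2/(2\sigma^2)$, where $\sigma^2=1-y_0^2+2ay_0^2$. Thus $F=-b^2/(2\sigma^2)+O(b^3)$. At $b=0$ we have $U=1$ and $V=-y_0$, so $(1-e^{-2s})\psi'=\sigma^2$. Taking $b=\sqrt\eps\,\Delta$ proves (iii).

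For (v), the hypothesis makes $s_*$ the only minimizer when $t=t_*$. Follow this root as $t$ varies. By (\ref{id2}) and (\ref{sstar}), $V=y(t-t_*)+O((t-t_*)^2)$. Then (\ref{atroot}) gives
$$\frac{dF}{dt}=-z=\frac{V^2-y^2}4=-\frac{y^2}4+\frac{y^2}4(t-t_*)^2+O(|t-t_*|^3).$$
At $t_*$ we have $F=F_c$ and $(1-e^{-2s})\psi'=2U_*/(1+U_*)$. Integrating and setting $t-t_*=\eps^{1/3}\Lambda$ proves (v).

Finally we consider the cusp. There $\Phi$ has the unique minimizer $s_0=s_-=s_+$, and
$$y=\frac2{\sqrt{a+4}},\quad\alpha=\sqrt{a(a+3)},\quad\cosh s_0=\frac{a+2}{\sqrt{a+4}},\quad\sinh s_0=\frac\alpha{\sqrt{a+4}},\quad U=\frac a\alpha,\quad V=\frac1m .$$
The numerator in (\ref{dpsi}) becomes $(\cosh s-\cosh s_0)^2$. Writing subscripts for partial derivatives at this point, we get
$$\psi=t_{cusp},\qquad\psi_s=\psi_{ss}=0,\qquad\psi_{sss}=\frac2{U^2},\qquad\psi_y=\frac a{U^2\sinh s_0}=m,\qquad\psi_{sy}=-\frac{(a+4)^{3/2}}a .$$
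Let $(X,t)$ be as in (vi), and put $s=s_0+\eps^{1/4}r$. The terms of order $\sqrt\eps$ in $\psi-t$ cancel. For $|s-s_0|\le\delta$ this leaves
$$\psi-t=\eps^{3/4}\Big[\frac{r^3}{3U^2}-\frac{(a+4)^{3/2}}a\,\xi r-\eta\Big]+O\big(\eps(1+r^4)\big).$$
We integrate (\ref{dPhi}) and set $w=-\nu_0r$, where $\nu_0=U^3/(2a)$. The result is
\begin{equation}\label{quartic}
\frac{\Phi(s)-\Phi(s_0)}\eps=\eta w-m^3\xi w^2+\frac{2(a+3)^{11/2}}{3a^{5/2}}\,w^4+O\big(\eps^{1/4}(1+|w|^5)\big).
\end{equation}
On $|s-s_0|\le\delta$ the error is $O(1+\delta w^4)$, so for small $\delta$ dominated convergence applies. There $R\to1$ uniformly, and the rest of the integral is negligible by (\ref{tail}). Thus $p$ is asymptotic to the integral in (vi) multiplied by $\eps^{-1/4}(A/\nu_0)\,e^{-\Phi(s_0)/\eps}$, where at the cusp
$$\frac A{\nu_0}=\frac1{2\pi}\sqrt{\frac{a+3}a}\,\sqrt{a+2+\alpha}.$$

It remains to expand $\Phi(s_0)$ to second order in $(y,t)$. At the cusp, (\ref{phase}) and (\ref{id1}) give $\Phi_{yt}=0$ and
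\begin{gather*}
-\Phi=\frac{\sqrt a\,[\sqrt a(2a+9)-2(a+3)^{3/2}]}{4(a+4)},\qquad\Phi_t=z=\frac3{4(a+3)},\\
\Phi_y+m\Phi_t=\frac{y+V}2+\frac zV=\frac{(y+V)^2}{4V}=\frac{(\sqrt a+2\sqrt{a+3})^2}{4\sqrt{a(a+3)(a+4)}},\\
\Phi_{yy}+m^2\Phi_{tt}=\frac1{1-e^{-2s_0}}+\frac{m^2a^2}{2\alpha^3}=\frac{a+2+\alpha}{2\alpha}+\frac{a+4}{2\alpha}=\frac{\sqrt a+2\sqrt{a+3}}{2\sqrt a}.
\end{gather*}
In terms of these values,
$$\frac{\Phi(s_0)}\eps=\frac\Phi\eps+(\Phi_y+m\Phi_t)\frac\xi{\sqrt\eps}+\Phi_t\frac\eta{\eps^{1/4}}+(\Phi_{yy}+m^2\Phi_{tt})\frac{\xi^2}2+O(\eps^{1/4}).$$
This gives the exponential factors in (vi) and completes the proof of Theorem \ref{th3}.

\end{document}
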